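\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\Reach}{\operatorname{Reach}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{On persistence of excitation for continuous piecewise-affine systems\\
with reversible modes and transversal switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper shows that one input-output trajectory can determine a discrete-time
piecewise-affine system whose state, modes and partition are all hidden. The
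systems considered are continuous, and their input is additive and transversal to
the switching hyperplanes. For contracting systems whose active modes form a
reversible and minimal linear switched system, almost every bounded white noise
input with full support in an open convex set is persistently exciting: two such
systems with the same response differ, on the regions they explore, by one affine
change of coordinates. Contraction can be replaced by a mixing condition. We then
describe all transversal models of no larger dimension which reproduce the data
with a bounded state. No dwell time and no richness of the switching signal is
assumed. Instead, we prove that the switching generated by the system itself is
persistently exciting for all reversible linear switched systems over the active
modes, even when some sequences of modes never occur.
\end{abstract}

\section{Introduction}

The paper deals with persistence of excitation for discrete-time
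\emph{piecewise-affine} (PWA) systems with autonomous switching. The mode of such
a system is decided by the position of its state. The experimenter chooses the
continuous input, records the output, and has access to nothing else.

Petreczky and Bako \cite{PB} call an input persistently exciting if the response
to it determines the whole input-output behavior. They study this notion for
\emph{discrete-time linear switched systems} (DTLSSs), where the switching signal
is a free input. Their sufficient condition for infinite inputs asks that every
sequence of modes, or every sequence of length at most $2n+1$ in dimension $n$,
occurs with positive frequency. They name PWA systems with autonomous switching as
a motivation, since these are DTLSSs operating in closed loop.

Closing the loop creates two difficulties. First, the dynamics may forbid most
sequences of modes, so that most Markov-parameters cannot be measured. A mode may,
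for instance, never stay active for two consecutive steps. Second, the modes are
hidden, and a competing model may explain the same data with a different
partition. It is therefore not clear that the data determine the local models, or
that they determine a common basis for them. We show that they do, for a natural
class of continuous PWA systems.

\head{Contribution of the paper}
We consider systems $x_{t+1}=F(x_t)+Bu_t$, $y_t=G(x_t)$, where $F$ and $G$ are
continuous and piecewise-affine. The input ranges over a bounded open convex set,
which may be arbitrarily small. We assume \emph{transversality}: the input can move
the state across each switching hyperplane in one step. We also assume that the
system evolves in a compact set on which it is mixing, called an \emph{operating
region}. Every contracting system has one. The modes which meet this region are
called \emph{active}.

Theorem \ref{th:self} says that such a system excites itself. The sequences of
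modes which it can generate suffice to determine every DTLSS over the active modes
which is \emph{reversible}, i.e.\ has invertible state matrices. There is no bound
on the dimension of that DTLSS and no stability assumption on it.

Theorem \ref{th:main} is the main result. Suppose in addition that the linear parts
of the active modes form a reversible and minimal DTLSS. The individual modes need
not be reachable or observable. Then, for almost every white noise input with full
support, we characterize all continuous transversal models of at most the true
dimension which have a bounded trajectory with vanishing mean square output error.
They are exactly the models which agree with the true system, on its operating
region, after a periodic sequence of affine changes of coordinates. If the model
is contracting, one change of coordinates suffices. The number of modes and the
partition of the model are not restricted.

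For contracting systems which satisfy these assumptions we obtain the counterpart
of Kalman's isomorphism theorem, with one input serving all systems of all
dimensions (Corollary \ref{cor:univ}). We also obtain consistency of the
output-error method under measurement noise, for compact and uniformly contracting
model classes (Corollary \ref{cor:ls}). Examples show that Theorem \ref{th:main}
fails without reversibility, without transversality, and for discontinuous models.
The results are qualitative: we give neither a rate of convergence nor an efficient
algorithm.

The proofs rest on the following observation. A long enough past of a trajectory
determines certain linear-algebraic data at the present time, for instance the
change of basis between two models. Reversibility implies that a long enough future
determines the same data. Now deform the input continuously. By transversality and
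continuity, the sequence of modes changes at one time instant at a time. Each
change leaves either the past or the future intact, so the data cannot change.

\head{Motivation of the system class}
Continuous PWA systems describe linear plants interconnected with saturations, dead
zones and similar elements. They also include the piecewise-linear recurrent
networks $x_{t+1}=Ax_t+W\max(x_t,0)+Bu_t+a$ of \cite{Durstewitz}, for which
transversality means that $B$ has no zero row. Transversality and invertibility of
the state matrices hold for generic values of the parameters of these networks.

\head{Related work}
The closest work is \cite{PB}, together with the realization theory \cite{PBS} on
which it builds. The finite-sample analysis in \cite{Racz} assumes that the modes
are measured, i.i.d.\ and independent of the input, and its authors note that this
excludes state-dependent switching. Much of the literature on hybrid
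identification concerns regression models, where the regressor is measured; see the
survey \cite{Tutorial} and the excitation conditions in \cite{Mu}. The behavioral
approach of \cite{Giacomelli} also passes to such a model. For state-space models,
\cite{Verdult} aligns the bases of local models using known switching times, and
\cite{Vidal,Westra} exhibit failures of identifiability for autonomous jump-linear
and piecewise-linear systems.

Canonical realizations of general nonlinear systems are unique up to a bijection of
the state spaces, see for example \cite{GO}, but this bijection need not be affine.
Albertini and Sontag \cite{AS} proved uniqueness for recurrent networks with a
fixed smooth activation function. Identifiability up to affine maps is known for
certain latent switching models \cite{Balsells}, with an invertible observation map
and Gaussian noise in all directions of the state space. Here one scalar input and
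one scalar output are allowed in any dimension. We are not aware of an earlier
affine uniqueness theorem for PWA systems in this setting.

Several ingredients have precedents. Under free switching, one sequence of modes
attains the whole reachable space of a reversible DTLSS \cite{GeSunLee,Mason}; we
show that such a sequence is generated autonomously. Our use of an extremal word
resembles the magic words of symbolic dynamics \cite{LM}. Matching pasts with
futures is the idea behind connected extension graphs \cite{Tree} and is related to
the cobounding maps of \cite{Density}. We also use an elimination argument in the
style of Moore \cite{Moore}, and a parameter count in the style of \cite{Sontag}.

\head{Outline of the paper}
\S\ref{sect:pwa} defines the system class. \S\ref{sect:real} recalls what is needed
about DTLSSs. \S\ref{sect:main} contains the results and the counterexamples. The
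technical lemmas are proved in Appendix \ref{sect:proofs}.

\head{Notation}
For a finite set $Q$, we write $Q^*$ for the set of words over $Q$, $Q^+$ for the
non-empty words, $|v|$ for the length of $v$, and $rs$ for the concatenation of $r$
and $s$. A word $v$ \emph{contains} $w$ if $v=rws$ for some $r,s\in Q^*$. The
\emph{lower density} of $T\subseteq\mathbb{N}$ is
$\liminf_{N}|T\cap[0,N)|/N$. The indicator of a statement is denoted by $\chi$.
Throughout the paper, $U\subseteq\R^m$ is a fixed non-empty bounded open convex
set, and the inputs of PWA systems take their values in $U$.

\section{Piecewise-affine systems}
\label{sect:pwa}

In this section we define the systems of interest and the sets on which they can
be identified.

\begin{Definition}[PWA system]
A \emph{PWA system} of dimension $n$ is a system
\begin{equation}
\label{eq:pwa}
\Sigma\left\{\begin{array}{lcl}
x_{t+1}&=&F(x_t)+Bu_t\\
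y_t&=&G(x_t),
\end{array}\right.
\end{equation}
with $B\in\R^{n\times m}$ and \emph{continuous} maps $F:\R^n\to\R^n$,
$G:\R^n\to\R^p$, together with a finite family of hyperplanes
$\{x\mid h^Tx=c\}$, called \emph{walls}. The connected components of the complement
of the walls are called \emph{cells} or \emph{modes}. On each cell $q$, and hence
on its closure, the maps are required to be affine:
\[ F(x)=A_qx+a_q,\qquad G(x)=C_qx+c_q. \]
The system is \emph{transversal} if $h^TB\neq0$ for each wall. It is
\emph{contracting} if $F$ has a Lipschitz constant $\lambda<1$ in some norm.
\end{Definition}

Any finite polyhedral partition fits this definition once its facets are extended
to hyperplanes. We denote by $\Reach_k(x)$ the set of states reached from $x$ in
exactly $k$ steps. A set $Y$ is \emph{invariant} if $F(Y)+BU\subseteq Y$.

\begin{Definition}[Operating region]
A non-empty compact invariant set $Y$ is \emph{irreducible} if, for each $x\in Y$
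and each non-empty relatively open $V\subseteq Y$, the set $\Reach_k(x)$ meets $V$
for some $k\geq1$. It is an \emph{operating region} if, for each such $x$ and $V$,
this happens for all sufficiently large $k$.
\end{Definition}

\begin{Remark}[Relationship with stochastic processes]
A contracting system has exactly one operating region, see Lemma \ref{lem:rich}.
Contraction is not necessary, however. Let the input be i.i.d., with a law on $U$
which charges every non-empty open subset of $U$. Suppose that from every point of
some compact invariant set the law of $x_t$ converges weakly to the same measure
$\mu$. Then the support of $\mu$ is an operating region. Indeed, it is invariant
because $\mu$ is stationary, and $\liminf_tP(x_t\in V)\geq\mu(V)>0$ for every open
set $V$ which meets it.
\end{Remark}

\begin{Definition}[Regular trajectories]
Let $Y$ be invariant, and let $Y^\circ$ be the set of points of $Y$ which lie on no
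wall. A trajectory $x_0,\ldots,x_k$, $k\geq1$, is \emph{regular in $Y$} if all its
states belong to $Y^\circ$. Its \emph{word} is $q_0\cdots q_{k-1}$, where $q_t$ is
the cell of $x_t$. The set of all these words is denoted by $L(Y)$.
\end{Definition}

We will use three simple facts without comment. Non-empty subwords of words of
$L(Y)$ belong to $L(Y)$. A small change of the inputs, and of the initial state
within $Y$, keeps a trajectory regular and preserves its word. Finally, in a
transversal system every point of $Y$ has a successor in $Y^\circ$.

\begin{Definition}[Isomorphism]
Let $X$ be an operating region of $\Sigma$. A PWA system $\Sigma'=(F',B',G')$ is
\emph{isomorphic to $\Sigma$ on $X$} if there is an affine bijection $\psi$ between
the state spaces such that, for all $x\in X$ and $u\in U$,
\[ F'(\psi(x))+B'u=\psi(F(x)+Bu),\qquad G'(\psi(x))=G(x). \]
\end{Definition}

In that case $\psi(X)$ is an operating region of $\Sigma'$. The restriction to $X$
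is unavoidable, since an experiment which starts in $X$ never leaves it.

\section{Overview of realization theory}
\label{sect:real}

We recall some notions from \cite{PB,PBS}. A DTLSS over a finite set $Q$ is a
system
\[
\Lambda:\qquad x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,\qquad x_0=0,
\]
in which both $q_t\in Q$ and $u_t\in\R^m$ are inputs. It is \emph{reversible} if
every $A_q$ is invertible. For $v=q_1\cdots q_k$ put $A_v=A_{q_k}\cdots A_{q_1}$,
the empty product being the identity. The \emph{Markov-parameters} of $\Lambda$ are
the matrices $S(qv\tilde q)=C_{\tilde q}A_vB_q$, for $q,\tilde q\in Q$ and
$v\in Q^*$. Since
\begin{equation}
\label{eq:conv}
y_t=\sum_{j<t}S(q_j\cdots q_t)u_j,
\end{equation}
two DTLSSs have the same input-output map exactly when they have the same
Markov-parameters.

Let $\cR^*$ be the smallest subspace which contains every $\IM B_q$ and is
invariant under every $A_q$. Let $\cN^*$ be the largest subspace which is contained
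in every $\ker C_q$ and is invariant under every $A_q$. The system is
\emph{span-reachable} if $\cR^*$ is the whole state space, and \emph{observable} if
$\cN^*=\{0\}$. We call it \emph{minimal} if it is both. By \cite{PBS}, this is
equivalent to having the least dimension among the DTLSSs with the same
input-output map.

\begin{Notation}[Matrices along a word]
For $v=q_1\cdots q_k\in Q^+$ put
\[
R(v)=\begin{bmatrix}A_{q_2\cdots q_k}B_{q_1}&\cdots&A_{q_k}B_{q_{k-1}}&B_{q_k}\end{bmatrix},
\qquad
O(v)=\begin{bmatrix}C_{q_1}\\C_{q_2}A_{q_1}\\\vdots\\C_{q_k}A_{q_1\cdots q_{k-1}}\end{bmatrix},
\]
and let $\cR(v)=\IM R(v)$, $\cN(v)=\ker O(v)$. For a PWA system and a sequence $v$
of cells we use the same notation, with $B_q=B$.
\end{Notation}

Clearly $\cR(v)\subseteq\cR^*$ and $\cN(v)\supseteq\cN^*$. For $r,s\in Q^+$ we have
\begin{equation}
\label{eq:concat}
\cR(rs)=A_s\cR(r)+\cR(s),\qquad \cN(rs)=\cN(r)\cap A_r^{-1}\cN(s).
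\end{equation}
Along a regular trajectory of a PWA system with word $rs$, the matrix $O(s)R(r)$ is
the derivative of the outputs during $s$ with respect to the inputs during $r$.

\begin{Definition}[Admissible system]
Let $X$ be an operating region of a PWA system $\Sigma$. The cells which meet $X$
are the \emph{active modes}, and their set is denoted by $Q$. The \emph{associated
DTLSS} is $(A_q,B,C_q)_{q\in Q}$. We call $\Sigma$ \emph{admissible} (on $X$) if it
is transversal and the associated DTLSS is reversible and minimal.
\end{Definition}

\begin{Example}
\label{ex:run}
Let $U=(-1,1)$, $0\leq\delta\leq\frac14$, $x=(\xi,\eta)$, and
$\rho(x)=\max(0,\xi+\eta/4-1)$. Consider
\[
\xi_{t+1}=-\xi_t/2+u_t,\qquad \eta_{t+1}=\delta\eta_t+\rho(x_t),\qquad
y_t=\xi_t+\rho(x_t).
\]
There is one wall, and the system is transversal. Let mode $2$ be the cell where
$\rho>0$. Then
\[
A_1=\begin{bmatrix}-\frac12&0\\0&\delta\end{bmatrix},\quad
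A_2=\begin{bmatrix}-\frac12&0\\1&\delta+\frac14\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\end{bmatrix},\quad
C_1=\begin{bmatrix}1&0\end{bmatrix},\quad
C_2=\begin{bmatrix}2&\frac14\end{bmatrix}.
\]
The system is contracting in the norm $|\xi|+|\eta|/4$. Its operating region lies
in the invariant box $[-2,2]\times[0,2]$, and $\xi$ takes all values of $[-2,2]$ on
it, so both modes are active. The associated DTLSS is minimal, and for $\delta>0$
the system is admissible.

Mode $1$ is neither reachable nor observable. If $x_t$ is in the box and in mode
$2$, then $\xi_t>\frac12$, so that
$\xi_{t+1}+\eta_{t+1}/4<\frac34-\xi_t/4+\eta_t/8<1$. Hence mode $2$ never lasts for
two steps. The excitation condition of \cite{PB} fails for every input with values
in $U$.
\end{Example}

\section{Main results of the paper}
\label{sect:main}

We begin with the condition which we impose on the experiment. It makes no
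reference to the modes.

\begin{Definition}[Rich inputs and experiments]
An input $(u_t)_{t\geq0}$ is \emph{rich} if, for each $k\geq1$ and each non-empty
open $W\subseteq U^k$, the times $t$ with $(u_t,\ldots,u_{t+k-1})\in W$ have
positive lower density. An \emph{experiment} in an operating region $X$ is an
infinite trajectory $(x_t,u_t,y_t)$ with $x_0\in X$. It is \emph{rich} if, for each
such $W$ and each non-empty relatively open $V\subseteq X$, the times $t$ with
$x_t\in V$ and $(u_t,\ldots,u_{t+k-1})\in W$ have positive lower density.
\end{Definition}

\begin{Lemma}
\label{lem:rich}
\begin{enumerate}
\item[(a)] Let the $u_t$ be i.i.d., with a law on $U$ which charges every non-empty
open subset of $U$. Then the input is almost surely rich. For each operating region
$X$ and each $x_0\in X$, the experiment is almost surely rich.
\item[(b)] A contracting PWA system has a unique operating region $X$, and $X$ is
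contained in every non-empty compact invariant set. Every experiment in $X$ with a
rich input is rich.
\end{enumerate}
\end{Lemma}

The proofs of this lemma and of Lemmas \ref{lem:key}--\ref{lem:graph} below are in
Appendix \ref{sect:proofs}.

\subsection{Autonomous switching is persistently exciting}

In this subsection the PWA system serves only as a generator of switching signals.
It need not be reversible or minimal.

\begin{Theorem}
\label{th:self}
Let $\Sigma$ be a transversal PWA system with operating region $X$ and active modes
$Q$.
\begin{enumerate}
\item[(a)] For every reversible DTLSS $\Lambda$ over $Q$ there is $w\in L(X)$ such
that $\cR(v)=\cR^*$ and $\cN(v)=\cN^*$ for all $v\in L(X)$ which contain $w$.
\item[(b)] Two reversible DTLSSs over $Q$ whose Markov-parameters agree on $L(X)$
have the same input-output map.
\item[(c)] Consider a rich experiment in $X$ in which the entries of all the $u_t$
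are algebraically independent over $\mathbb{Q}$. Let $q_t$ be the cell of $x_t$, or
any element of $Q$ if $x_t$ is on a wall. Then two reversible DTLSSs over $Q$ with
the same response to $(q_t,u_t)_{t\geq0}$ have the same input-output map. For each
bound on their dimensions, a finite initial segment of this input has the same
property.
\end{enumerate}
\end{Theorem}

The hypotheses of (c) hold almost surely if the $u_t$ are i.i.d.\ with a positive
density on $U$. The proof of the theorem uses the following lemma. It says that a
quantity which can be read from the past alone, and also from the future alone,
cannot be influenced by the input.

\begin{Lemma}
\label{lem:key}
Let $Y$ be an irreducible set of a transversal PWA system, and let $w\in L(Y)$.
Call a word of $L(Y)$ \emph{good} if it contains $w$, and call a regular trajectory
in $Y$ good if its word is good.
\begin{enumerate}
\item[(a)] A good trajectory starts at every point of $Y^\circ$, and the end points
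of good trajectories are dense in $Y$.
\item[(b)] Let $\alpha$ and $\beta$ be maps from the good words to an arbitrary
set, such that $\alpha(r)=\beta(s)$ whenever $r,s$ are good and $rs\in L(Y)$. Then
there is a locally constant map $\zeta$ on $Y^\circ$ such that every good
trajectory, with word $v$, starts at a point where $\zeta=\beta(v)$ and ends at a
point where $\zeta=\alpha(v)$. For each $z\in Y^\circ$ and $k\geq1$, the map
$\zeta$ is constant on $\Reach_k(z)\cap Y^\circ$.
\item[(c)] If $Y$ is an operating region, then $\zeta$ is constant.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:self}]
(a) All matrices in this part are those of $\Lambda$. By \eqref{eq:concat} and
reversibility, $\dim\cR(v)$ does not decrease when $v$ is extended on either side.
Choose $w_1\in L(X)$ which maximizes this dimension, and define good words using
$w_1$. All good words attain the maximum. If $r,s$ are good and $rs\in L(X)$, then
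$A_s\cR(r)$ and $\cR(s)$ are subspaces of $\cR(rs)$ of full dimension, so they
coincide. Thus Lemma \ref{lem:key} applies with
\[ \alpha(r)=\cR(r),\qquad \beta(s)=A_s^{-1}\cR(s). \]
It shows that $\cR(r)$ is the same subspace $Z$ for all good $r$. Let $q\in Q$. By
Lemma \ref{lem:key}(a), some good trajectory ends in the cell $q$, so $rq\in L(X)$
for some good $r$. Hence
\[ Z=\cR(rq)=A_qZ+\IM B_q. \]
This holds for every $q\in Q$, so $Z\supseteq\cR^*$ and therefore $Z=\cR^*$.

Similarly, $\dim\cN(v)$ does not increase under extension. Choose $w_2\in L(X)$
which minimizes it, and now define good words using $w_2$. If $r,s$ are good and
$rs\in L(X)$, then \eqref{eq:concat} gives $\cN(r)=A_r^{-1}\cN(s)$. Lemma
\ref{lem:key}, with $\alpha(r)=A_r\cN(r)$ and $\beta(s)=\cN(s)$, shows that
$\cN(s)$ is the same subspace $\tilde Z$ for all good $s$. For $q\in Q$ there is a
good $s$ with $qs\in L(X)$, and so $\tilde Z=\ker C_q\cap A_q^{-1}\tilde Z$. It
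follows that $\tilde Z=\cN^*$. By Lemma \ref{lem:key}(a), some $w\in L(X)$ contains
both $w_1$ and $w_2$.

(b) Let $\Lambda$ be the parallel connection of the two systems whose output is the
difference of their outputs. It is reversible, and its Markov-parameters $S$ vanish
on $L(X)$. Take $w$ from (a). For $q\in Q$ choose $r$ containing $w$ with
$rq\in L(X)$. The blocks of $C_qR(r)$ are Markov-parameters indexed by suffixes of
$rq$, so $C_q\cR^*=C_q\cR(r)=\{0\}$. Hence all Markov-parameters of $\Lambda$
vanish.

(c) Form $\Lambda$ as in (b). Its response is zero. Let $\mathbb{K}$ be the field
generated by the entries of its matrices, and let $\tau<\infty$ be the
transcendence degree of $\mathbb{K}$ over $\mathbb{Q}$. Suppose that $S(v)\neq0$
for some $v\in L(X)$. By richness, $v$ occurs in $(q_t)$ on $\tau+1$ disjoint
intervals $[j_i,t_i]$, listed in increasing order. Choose a non-zero row of $S(v)$
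and write the corresponding row of \eqref{eq:conv} at each time $t_i$. We obtain
$\tau+1$ linear equations over $\mathbb{K}$ in finitely many, say $M$, entries of
the input. They are independent, because the $i$th equation involves $u_{j_i}$ and
the earlier ones do not. These $M$ entries therefore have transcendence degree at
most $\tau+M-(\tau+1)<M$ over $\mathbb{Q}$, a contradiction. So (b) applies.

For fixed dimensions, equality of the responses is a family of polynomial equations
in the entries of the matrices. By Hilbert's basis theorem, finitely many of them
imply the others. This proves the last claim.
\end{proof}

\subsection{Identifiability from one trajectory}

We now return to the situation in which only $u_t$ and $y_t$ are known. We say that
a trajectory $(x'_t,u_t,y'_t)$ of a model $\Sigma'$, driven by the input of the
experiment, \emph{fits the data} if $(x'_t)$ is bounded and
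\begin{equation}
\label{eq:fit}
\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\|y_t-y'_t\|^2=0.
\end{equation}

\begin{Theorem}[Main result]
\label{th:main}
Let $\Sigma$ be a PWA system of dimension $n$ which is admissible on an operating
region $X$, and fix a rich experiment in $X$. For every transversal PWA system
$\Sigma'=(F',B',G')$ of dimension $n'\leq n$, the following are equivalent.
\begin{enumerate}
\item[(1)] Some trajectory of $\Sigma'$ fits the data.
\item[(2)] We have $n'=n$, and there is a periodic sequence $(\psi_k)_{k\geq0}$ of
affine bijections of $\R^n$ such that, for all $k\geq0$, $x\in X$ and $u\in U$,
\begin{equation}
\label{eq:inter}
F'(\psi_k(x))+B'u=\psi_{k+1}(F(x)+Bu),\qquad G'(\psi_k(x))=G(x).
\end{equation}
\end{enumerate}
Moreover, (1) implies that $\Sigma'$ is isomorphic to $\Sigma$ on $X$ in each of
the following two cases.
\begin{enumerate}
\item[(i)] $\Sigma'$ is contracting.
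\item[(ii)] The fitting trajectory lies in an operating region of $\Sigma'$, and
the identity is the only affine bijection $\theta$ with $\theta(X)=X$ and
$G\circ\theta=G$ on $X$.
\end{enumerate}
\end{Theorem}

\begin{Remark}[Interpretation]
Richness concerns the true system only. The model and its initial state may
therefore be chosen after the data have been seen. The model may have any number of
walls, and it is not assumed to be reversible or minimal. In cases (i) and (ii), any
method which finds a model fitting the data has recovered $B$ and the restrictions
of $F$ and $G$ to $X$, in one system of coordinates. This includes the local models
in the interior of $X$ and the surfaces on which they change. For instance, this
applies to Example \ref{ex:run} with $\delta>0$.
\end{Remark}

The proof has two parts. The first passes from one trajectory to a pair of states
which no input can tell apart. The second turns such a pair into changes of
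coordinates.

\begin{Lemma}
\label{lem:pair}
In the setting of Theorem \ref{th:main}, assume (1), and let $K$ be the compact set
of limit points of $(x'_t)$. Then $n'=n$, and there is a pair in $X\times K$ such
that this pair, and all pairs reached from it by applying a common input to
$\Sigma$ and $\Sigma'$, belong to
\[ E=\{(x,x')\in X\times K\mid G(x)=G'(x')\}. \]
\end{Lemma}

\begin{Lemma}
\label{lem:graph}
In the same setting, the conclusion of Lemma \ref{lem:pair} implies (2), with
$\psi_k(X)\subseteq K$ for all $k$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
The two lemmas show that (1) implies (2). If (2) holds, then $x'_t=\psi_t(x_t)$ is
a bounded trajectory of $\Sigma'$ with $y'_t=y_t$.

For the last claim, take the $\psi_k$ from Lemma \ref{lem:graph} and let $d$ be a
period. It suffices to show that $\psi_0=\psi_1$ on $X$. Fix $x\in X$. If an input
of length $id$ drives $x$ to $\tilde x$ in $\Sigma$, then by \eqref{eq:inter} it
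drives $\psi_k(x)$ to $\psi_k(\tilde x)$ in $\Sigma'$, for each $k$.

In case (i) this gives
$\|\psi_0(\tilde x)-\psi_1(\tilde x)\|\leq\lambda^{id}\|\psi_0(x)-\psi_1(x)\|$ for
all $\tilde x\in\Reach_{id}(x)$. Since $X$ is an operating region, every point of
$X$ is a limit of such points with $i\to\infty$. Hence $\psi_0=\psi_1$ on $X$.

In case (ii), let $X'$ be the operating region of $\Sigma'$ in question. Then
$\psi_k(X)\subseteq K\subseteq X'$. The states reached from $\psi_k(x)$ at
multiples of $d$ lie in the compact set $\psi_k(X)$, and they are dense in $X'$. So
$\psi_k(X)=X'$ for all $k$. The map $\theta=\psi_0^{-1}\circ\psi_1$ thus satisfies
$\theta(X)=X$, and $G\circ\theta=G'\circ\psi_0\circ\theta=G'\circ\psi_1=G$ on $X$.
By assumption it is the identity.
\end{proof}

For contracting systems the input can be chosen once and for all, and no bound on
the dimension is needed.

\begin{Corollary}[Universal persistently exciting inputs]
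\label{cor:univ}
Fix a rich input. Let $\Sigma$ and $\Sigma'$ be contracting admissible PWA systems
of arbitrary dimensions, started from arbitrary states. Their responses satisfy
\eqref{eq:fit} if and only if the systems are isomorphic on their operating
regions.
\end{Corollary}

\begin{proof}
Trajectories of a contracting system are bounded. A change of the initial state
changes the output by an exponentially decaying sequence, which does not affect
\eqref{eq:fit}. This proves the `if' part. For the converse we may assume that
$n'\leq n$, by symmetry, and that $x_0$ lies in the operating region. Apply Lemma
\ref{lem:rich}(b) and Theorem \ref{th:main}(i).
\end{proof}

The next corollary combines Theorem \ref{th:main} with the usual argument for
convergence of least-squares estimates, see for example \cite{Ljung}.

\begin{Corollary}[Noisy measurements]
\label{cor:ls}
Let $\Theta$ be a compact metric space. Let
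$\Sigma_\vartheta=(F_\vartheta,B_\vartheta,G_\vartheta)$, $\vartheta\in\Theta$, be
transversal PWA systems of dimension $n$, jointly continuous in $(\vartheta,x)$ and
contracting with a common norm and a common $\lambda<1$. Let $y_t$ be the response
of an admissible $\Sigma_{\vartheta^0}$, from any initial state, to a fixed rich
input. Let $y_t(\vartheta)$ be the response of $\Sigma_\vartheta$ from the zero
state. Let $e_t$ be i.i.d.\ with zero mean and finite variance, and let
$\vartheta_N$ minimize $\sum_{t<N}\|y_t+e_t-y_t(\vartheta)\|^2$. Then, almost
surely, every limit point of $(\vartheta_N)$ gives a system isomorphic to
$\Sigma_{\vartheta^0}$ on its operating region.
\end{Corollary}

\begin{proof}
Put $\Delta_t(\vartheta)=y_t(\vartheta)-y_t$. All simulated states lie in one ball.
By uniform continuity and contraction, $\vartheta\mapsto(\Delta_t(\vartheta))_t$ is
continuous from $\Theta$ to $\ell^\infty$. The choice of $\vartheta_N$ gives
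\[
\sum_{t<N}\|\Delta_t(\vartheta_N)\|^2\leq\sum_{t<N}\|\Delta_t(\vartheta^0)\|^2
+4\sup_{\vartheta}\Big|\sum_{t<N}e_t^T\Delta_t(\vartheta)\Big|.
\]
The first sum on the right is bounded. For fixed $\vartheta$, the last sum is almost
surely $o(N)$ by the strong law of large numbers. The same holds for the supremum,
as one sees from finite nets in $\Theta$ and the almost sure boundedness of
$\frac1N\sum_{t<N}\|e_t\|$. Hence the response of every limit point satisfies
\eqref{eq:fit}. Move the true initial state into the operating region as before,
and apply Lemma \ref{lem:rich}(b) and Theorem \ref{th:main}(i).
\end{proof}

\subsection{The role of the assumptions}

In the examples below, $U=(-1,1)$.

\begin{Example}[Reversibility]
Take $\delta=0$ in Example \ref{ex:run}. The matrix $A_1$ becomes singular, and the
other assumptions on $\Sigma$ remain true. The set
$([-2,2]\times\{0\})\cup([-2,\frac12]\times[0,1])$ is invariant, so it contains the
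operating region. On this set $\rho(x)=\max(0,\xi-1)$. Hence the data are
reproduced by the contracting transversal system $\xi_{t+1}=-\xi_t/2+u_t$,
$y_t=\xi_t+\max(0,\xi_t-1)$, which has dimension one.
\end{Example}

\begin{Example}[Transversality]
Let $\Sigma$ be a contracting, reversible and minimal linear system $(A,B,C)$ with
$n=2$ and $m=1$. Its operating region $X$ is a neighborhood of $0$. Choose $h\neq0$
with $h^TB=0$, and put $\phi(x)=x+\varepsilon|h^Tx|B$. This is a homeomorphism with
$\phi(x+Bu)=\phi(x)+Bu$. The system
$\Sigma'=(\phi\circ A\circ\phi^{-1},B,C\circ\phi^{-1})$ reproduces every response
of $\Sigma$. For small $\varepsilon\neq0$ it is contracting, and its associated
DTLSS is reversible and minimal. If \eqref{eq:inter} held, observability of
$\Sigma$ would force $\psi_0=\phi$ on $X$, but $\phi$ is not affine there. The two
systems can exchange roles, so transversality is needed both for the system and for
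the model.
\end{Example}

\begin{Example}[Continuity and the period]
Let $\Sigma$ be $x_{t+1}=x_t/2+u_t$, $y_t=x_t$, so that $X=[-2,2]$. The
discontinuous model with $B'=1$ and
\[ G'(x')=x'-10\chi(x'>5),\qquad F'(x')=G'(x')/2+10\chi(G'(x')>0) \]
reproduces the data, with $x'_t=x_t+10\chi(x_{t-1}>0)$ for $t\geq1$. It does not
satisfy \eqref{eq:inter}, since $F'\circ\psi_k$ would jump at $0$.

Next let $B'=1$, let $(F',G')=(x'/2+10,\,x')$ for $x'\leq2$ and
$(F',G')=(x'/2-5,\,x'-10)$ for $x'\geq8$, and interpolate affinely in between. This
continuous model satisfies \eqref{eq:inter} with
$\psi_k(x)=x+10\chi(k\text{ is odd})$, and with no constant sequence. So the period
in (2) cannot be omitted in general.
\end{Example}

\section{Conclusions}

A continuous transversal PWA system which is mixing on a compact region generates,
under white noise, a switching signal that is persistently exciting for all
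reversible DTLSSs over its active modes. If its own modes form a reversible and
minimal DTLSS, then one input-output trajectory determines it on that region, in
the sense of Theorem \ref{th:main}. It remains open how long the experiment has to
be for a prescribed accuracy, and whether the model can be computed efficiently.
Another open problem is to classify the equivalent models when the input reaches
some of the walls only after a delay.

\appendix
\section{Technical proofs}
\label{sect:proofs}

\begin{proof}[Proof of Lemma \ref{lem:rich}]
(a) Richness of the input follows from the law of large numbers, applied to a
countable base of open sets $W$. For the experiment, fix $V$ and $W$. Each $x\in X$
has a neighborhood in $X$ which is driven into $V$ by all inputs in some non-empty
open set of finite input sequences. Finitely many such neighborhoods cover $X$. So
there are $\ell$ and $\gamma>0$ such that, from every state of $X$, with
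probability at least $\gamma$ the next $\ell$ steps contain a visit to $V$ followed
by an input block in $W$. Cut time into blocks of length $\ell$. By the strong law
for bounded martingale differences, the required times almost surely have lower
density at least $\gamma/\ell$. Again, countably many pairs $(V,W)$ suffice.

(b) Fix a sequence $(u_t)_{t<0}$ in $U$ and start the system from $x$ at time $-k$.
By contraction and boundedness of $U$, the state at time $0$ converges as
$k\to\infty$ to a limit which does not depend on $x$. Let $X$ be the closure of the
set of all these limits. It is compact and invariant, and it is contained in every
non-empty compact invariant set. An irreducible set has no proper non-empty compact
invariant subset, so no other set can be an operating region.

Let $V\subseteq X$ be non-empty and relatively open, and choose a sequence whose
limit is in $V$. Its last $k$ terms drive all of $X$ to within
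$\lambda^k\operatorname{diam}X$ of that limit, and hence into $V$ for all large
$k$. Thus $X$ is an operating region. Fix such a $k$. By compactness, all inputs in
some non-empty open $W_0\subseteq U^k$ drive $X$ into $V$. Richness of the
experiment now follows from richness of the input, applied to $W_0\times W$.
\end{proof}

The remaining proofs use the following consequence of transversality and
continuity.

\begin{Lemma}
\label{lem:chambers}
Fix a state $z$ of a transversal PWA system and $k\geq1$. Let $z_t(\bar u)$ be the
state reached from $z$ at time $t$ under $\bar u=(u_0,\ldots,u_{k-1})\in U^k$. There
is a finite family of hyperplanes of $\R^{mk}$, each with a unique \emph{date}
$t\in\{1,\ldots,k\}$, with the following properties. The equation of a hyperplane
of date $t$ involves $u_{t-1}$ and no later input. If $z_t(\bar u)$ is on a wall,
$1\leq t\leq k$, then $\bar u$ is on a hyperplane of date $t$.
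\end{Lemma}

\begin{proof}
For a sequence of cells $v=q_0\cdots q_{t-1}$, define the affine map
$z^v_t(\bar u)$ by $z^v_0=z$ and $z^v_{j+1}=A_{q_j}z^v_j+a_{q_j}+Bu_j$. For each
such $v$ and each wall $\{h^Tx=c\}$, take the set
$\{\bar u\mid h^Tz^v_t(\bar u)=c\}$. In this equation $u_{t-1}$ has the coefficient
$h^TB\neq0$, and later inputs do not occur. So the set is a hyperplane, and it
determines $t$. Finally, $z_t(\bar u)=z^v_t(\bar u)$ for some $v$, because every
state lies in the closure of a cell.
\end{proof}

The hyperplanes cut $U^k$ into finitely many open convex sets, which we call
\emph{chambers}. Their union is dense in $U^k$. On a chamber, the states
$z_1,\ldots,z_k$ avoid the walls and stay in fixed cells. So, if $z$ is on no wall,
the trajectory has a fixed word $r$ on each chamber, and $z_k(\bar u)$ is affine
there with linear part $R(r)$.

\begin{proof}[Proof of Lemma \ref{lem:key}]
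(a) Take a regular trajectory with word $w$. Its inputs produce the word $w$ from
every point of a neighborhood $V\subseteq Y^\circ$ of its initial state. From any
point of $Y^\circ$, steer into $V$, apply these inputs, and then steer into any
prescribed non-empty open subset of $Y$. A small perturbation moves the whole input
into a chamber. It preserves the occurrence of $w$ and keeps the end point in the
prescribed set.

(b) Let two good trajectories, with words $s$ and $\tilde s$, start at
$z\in Y^\circ$. Both words can be produced from every point of a neighborhood of
$z$ in $Y$. By (a), this neighborhood contains the end point of a good trajectory,
with word $r$ say. Then $rs,r\tilde s\in L(Y)$, so
$\beta(s)=\alpha(r)=\beta(\tilde s)$. Hence $\zeta(z)=\beta(s)$ is well defined and
locally constant. If a good trajectory with word $r$ ends at $z$, then
$rs\in L(Y)$, and so $\zeta(z)=\alpha(r)$.

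We prove the last claim of (b) first for $k=1$. Let $z\in Y^\circ$ lie in the cell
$q$, and suppose that $F(z)+Bu$ and $F(z)+B\tilde u$ lie in $Y^\circ$. By (a) and
local constancy, we may move $z$ slightly, without changing $\zeta$ at these two
points, so that $z$ becomes the end point of a good trajectory with some word $r$.
Both points are then end points of good trajectories with word $rq$. So $\zeta$
equals $\alpha(rq)$ at both.

For general $k$ we use Lemma \ref{lem:chambers}. The map
$\varphi(\bar u)=\zeta(z_k(\bar u))$ is locally constant on the open set where
$z_k(\bar u)\in Y^\circ$. In particular it is constant on each chamber. A generic
segment between two chambers stays in the convex set $U^k$ and crosses the
hyperplanes one at a time. Let $\bar u^*$ be a crossing point, and let $t$ be the
date of the only hyperplane through it. There are two cases.
\begin{itemize}
\item If $t<k$, then $z_k(\bar u^*)\in Y^\circ$, so $\varphi$ is constant near
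$\bar u^*$.
\item If $t=k$, then $z_{k-1}(\bar u^*)\in Y^\circ$. Both adjacent chambers can be
entered from $\bar u^*$ by changing only $u_{k-1}$. By the case $k=1$, applied at
$z_{k-1}(\bar u^*)$, the map $\varphi$ has the same value on them.
\end{itemize}
So $\varphi$ has the same value on all chambers. By density and local constancy, it
has this value wherever it is defined.

(c) Take two points of $Y^\circ$, and neighborhoods of them in $Y^\circ$ on which
$\zeta$ is constant. For $z\in Y^\circ$ and large $k$, the set $\Reach_k(z)$ meets
both neighborhoods. Now apply (b).
\end{proof}

In the last two proofs, $w\in L(X)$ is the word given by Theorem \ref{th:self}(a)
for the DTLSS associated with $\Sigma$. Thus
\begin{equation}
\label{eq:full}
R(v)\text{ is surjective and }O(v)\text{ is injective whenever }v\in L(X)
\text{ contains }w.
\end{equation}
Primes refer to $\Sigma'$.

\begin{proof}[Proof of Lemma \ref{lem:pair}]
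Consider a finite trajectory of $\Sigma$ in $X$, with initial state $x$ and inputs
$\bar u\in U^k$. A \emph{companion} of it is a trajectory of $\Sigma'$ with the
same inputs whose states at times $0,\ldots,k$ lie in $K$ and give the same outputs.

\emph{Step 1: every finite trajectory has a companion.}
Let $\varepsilon>0$. The times $t$ at which $(x_t,u_t,\ldots,u_{t+k-1})$ is within
$\varepsilon$ of $(x,\bar u)$ have positive lower density. By \eqref{eq:fit}, the
times $t$ with $\max_{0\leq j\leq k}\|y_{t+j}-y'_{t+j}\|>\varepsilon$ have lower
density zero. So infinitely many times belong to the first set and not to the
second. Choose such times $t_i\to\infty$ for $\varepsilon=1/i$, and pass to a
subsequence along which $x'_{t_i}$ converges. By continuity, the limits of
$x'_{t_i},\ldots,x'_{t_i+k}$ form a companion.

\emph{Step 2: for some trajectory, the companions have finitely many end points.}
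By Lemma \ref{lem:key}(a), there is a regular trajectory in $X$ with word
$r_1s_1\cdots r_{n+1}s_{n+1}$, where every $r_i$ and every $s_i$ contains $w$. Let
$k$ be the length of this word, and keep the initial state fixed. The word is the
same for all $\bar u$ in a non-empty open set $W\subseteq U^k$. On $W$, the outputs
at times $0,\ldots,k-1$, stacked into one vector, have the form $M\bar u+b$.

Every trajectory of $\Sigma'$ of length $k$ runs through the closures of some
sequence $v$ of $k$ cells. If it starts at $x'$, its stacked output is
$O'(v)x'+M'_v\bar u+b'_v$, where $M'_v$ and $b'_v$ depend only on $v$. Put
\[
P_v=\{\bar u\in\R^{mk}\mid (M-M'_v)\bar u+b-b'_v\in\IM O'(v)\}.
\]
Each $P_v$ is empty or an affine subspace, and there are finitely many $v$. Fix
$\bar u\in W$ outside all those $P_v$ which differ from $\R^{mk}$.

Consider a companion of the resulting trajectory, with sequence $v$. Then
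$\bar u\in P_v$, so $P_v=\R^{mk}$. Hence $\IM(M-M'_v)\subseteq\IM O'(v)$, and
$M-M'_v$ has rank at most $n'\leq n$. Divide time into the $n+1$ intervals occupied
by the words $r_is_i$. By causality, $M-M'_v$ is block lower triangular for this
division, so its rank is at least the sum of the ranks of its diagonal blocks.
Therefore one diagonal block, say the $i$th, is zero. Let $r'$ and $s'$ be the
parts of $v$ simultaneous with $r_i$ and $s_i$. Taking the rows of this block which
belong to $s_i$ and the columns which belong to $r_i$, we get
\[ O'(s')R'(r')=O(s_i)R(r_i). \]
By \eqref{eq:full}, the right-hand side has rank $n$. So $n'=n$ and $O'(s')$ is
injective. The state of the companion at the beginning of $s'$ is thus determined
by $v$ and the given inputs and outputs, and so is its end point. As there are
finitely many $v$, there are finitely many end points.

\emph{Step 3: elimination.}
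Among all finite extensions of the trajectory of Step 2, including itself, choose
one for which the set $J$ of end points of companions has the least cardinality.
This set is finite, and it is non-empty by Step 1. Extend the chosen trajectory by
any further inputs. Each companion of the longer trajectory passes through a point
of $J$, and that point determines its end point. If some point of $J$ could not be
continued as a companion, the number of end points would drop below $|J|$, which is
impossible. Hence the end point of the chosen trajectory, paired with any point of
$J$, has the required property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
Let $\hat\Sigma$ be the system on $\R^n\times\R^n$ which runs $\Sigma$ and
$\Sigma'$ with a common input and has the output $G(x)-G'(x')$. Its walls come from
the walls of both systems, so it is transversal, and its cells are pairs of cells.
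We write $\hat R$ and $\hat O$ for its matrices along words. In this proof $\Reach$
refers to $\hat\Sigma$.

The closure of the set reached from the pair in Lemma \ref{lem:pair} is a compact
invariant subset of $E$. By Zorn's lemma it contains a minimal non-empty compact
invariant set $Y$. For each $z\in Y$, the closure of $\bigcup_{k\geq1}\Reach_k(z)$
is invariant and hence equals $Y$. So $Y$ is irreducible.

\emph{Step 1: local changes of coordinates.}
Fix $z^0=(x^0,x'^0)\in Y^\circ$. By Lemma \ref{lem:key}(a), some regular trajectory
of $\Sigma$ from $x^0$ has a word which contains $w$. Perturb its input into a
chamber of $\hat\Sigma$. We obtain a regular trajectory in $Y$, from $z^0$ to some
point $z^1$, whose word $\hat w$ has a first component which contains $w$. Define
the good words of $L(Y)$ using $\hat w$.

The output of $\hat\Sigma$ vanishes on $Y$. Differentiating with respect to the
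inputs gives
\begin{equation}
\label{eq:zero}
\hat O(s)\hat R(r)=0\qquad\text{for all non-empty }r,s\text{ with }rs\in L(Y).
\end{equation}
With the evident abbreviations,
$\hat O(s)=\begin{bmatrix}O&-O'\end{bmatrix}$ and
$\hat R(r)=\left[\begin{smallmatrix}R\\R'\end{smallmatrix}\right]$, so
\eqref{eq:zero} reads $OR=O'R'$. Suppose that $r$ and $s$ are good. By
\eqref{eq:full}, $R$ is surjective and $O$ is injective. Then $O'R'$ has rank $n$,
so $O'$ is injective too. Consequently $\ker\hat O(s)$ meets both factors of
$\R^n\times\R^n$ trivially, and has dimension at most $n$. It contains
$\IM\hat R(r)$, which has dimension at least $n$. Hence
\[ \IM\hat R(r)=\ker\hat O(s), \]
and this subspace is the graph of an invertible matrix.

Apply Lemma \ref{lem:key}(b) with $\alpha(r)=\IM\hat R(r)$ and
$\beta(s)=\ker\hat O(s)$. By density of the end points of good trajectories, each
value of $\zeta$ is such a graph. For $z\in Y^\circ$ put $\Gamma(z)=z+\zeta(z)$,
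which is the graph of an affine bijection. We claim that
\begin{equation}
\label{eq:local}
\text{some neighborhood of $z$ in $Y$ is contained in $\Gamma(z)$.}
\end{equation}
Indeed, fix the inputs of a good trajectory from $z$, with word $s$. For
$\tilde z\in Y$ close to $z$, they produce the same word and the stacked output
$\hat O(s)(\tilde z-z)$. This output is zero, so $\tilde z-z\in\zeta(z)$.

\emph{Step 2: one change of coordinates for each time.}
Let $k\geq1$, and let $\zeta_k$ be the constant value of $\zeta$ on
$\Reach_k(z^0)\cap Y^\circ$. Consider the map $\bar u\mapsto z_k(\bar u)$ for the
initial state $z^0$. On a chamber with word $r$, it is affine with linear part
$\hat R(r)$. Continue the trajectory by a good one, with word $s$. Then
\eqref{eq:zero} gives $\IM\hat R(r)\subseteq\ker\hat O(s)=\zeta_k$. So the class of
$z_k(\bar u)$ in $\R^{2n}/\zeta_k$ is constant on each of the finitely many
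chambers. This class depends continuously on $\bar u$, the chambers are dense, and
$U^k$ is connected, so it is constant on $U^k$. Therefore
\[ \Reach_k(z^0)\subseteq\Gamma_k, \]
where $\Gamma_k=\Gamma(z)$ for any $z\in\Reach_k(z^0)\cap Y^\circ$.

\emph{Step 3: periodicity.}
Let $j=|\hat w|$. Since $\IM\hat R(\hat w)=\zeta(z^1)$, small changes of the input
leading from $z^0$ to $z^1$ move the end point over a neighborhood of $z^1$ in
$\Gamma(z^1)$. By \eqref{eq:local}, $\Reach_j(z^0)$ thus contains a neighborhood of
$z^1$ in $Y$. By irreducibility, this neighborhood meets $\Reach_d(z^1)$ for some
$d\geq1$. So $\Reach_j(z^0)$ and $\Reach_{j+d}(z^0)$ have a common point.
Continuing from that point with an input in a chamber, we see that $\Reach_k(z^0)$
and $\Reach_{k+d}(z^0)$ have a common point in $Y^\circ$ for every $k>j$. Hence
$\Gamma_{k+d}=\Gamma_k$ for $k>j$.

\emph{Step 4: extension to $X$.}
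For $k>j$ let $\psi_k$ be the affine bijection with graph $\Gamma_k$, and extend
this sequence periodically to all $k\geq0$. Let $k>j$, and let $x$ be reachable
from $x^0$ in $\Sigma$ in exactly $k+id$ steps, for some $i\geq0$. By Steps 2 and
3, the same input drives $z^0$ to $(x,\psi_k(x))$. This pair belongs to $E$, and
all its successors belong to $\Gamma_{k+1}$. In other words, $\psi_k(x)\in K$, and
\eqref{eq:inter} holds at $x$ for all $u\in U$. Since $X$ is an operating region,
such points $x$ are dense in $X$. By continuity, both statements hold on all of
$X$, and by periodicity they hold for all $k\geq0$.
\end{proof}

\end{document}
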